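# Learning Bayesian Network Structures from Few Samples: Sampling the Posterior Is Exponentially Easier than Maximizing It

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether Bayesian network structure learning becomes tractable when the sample size $n$ is much smaller than the number $N$ of variables. Assume the uniform prior over all structures and a strongly regular parameter prior, such as Jeffreys' or K2. We show that, for every data set, exact posterior samples can be drawn in expected polynomial time after a computation of length $2^{O(n\log^3N)}$. In contrast, under the randomized exponential time hypothesis, maximizing the posterior probability takes time $2^{N^{1-o(1)}}$ already for $n=O(\log^2N)$. The same separation holds for BDeu. For strongly regular priors we also find the optimal exponent. With $N^\beta$ samples and prior weight $N^{-\mu}$ per edge, sampling the posterior and approximating the marginal likelihood take time $\exp(N^{\min\{1,\beta+\mu\}\pm o(1)})$.

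## 1 Introduction

We consider learning a Bayesian network (BN) from $n$ samples of $N$ discrete variables, with no limit on the number of parents. Priors over the structures and the parameters yield a posterior over directed acyclic graphs (DAGs) [4]. One may either maximize this posterior or average over it.

Maximization takes time $2^N\mathrm{poly}(N,n)$ by dynamic programming [16]. De Campos and Ji in 2011 [6] reduced the work by branch and bound (B&B). Suzuki [17] found tighter bounds for strongly regular priors, and Correia, Cussens and de Campos [5] found tighter bounds for BDeu. Suzuki observed that B&B gains most when $n$ is small, and proposed exact learning for $n\ll N$ as the next goal. The classical hardness results do not say whether this is possible. Chickering [2] encodes the hard instance in the prior, and Chickering, Heckerman and Meek [3] assume a large sample.

Averaging has appeared to be the harder task. Tian and He [19] sum over all DAGs in time about $3^N$, which Koivisto and Röyskö [12] improved to $O(2.985^N)$. Talvitie, Vuoksenmaa and Koivisto [18] gave an exact sampler, which Harviainen and Koivisto in 2024 [9] improved to $O(2.829^N)$. For arbitrary local scores the sum is #P-hard [8]. The exponents of these algorithms do not decrease with $n$.

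We show that a small sample reverses the order of difficulty. Our results are as follows:

1. For strongly regular priors and every data set, the posterior can be sampled exactly in time $2^{O(n\log^3N)}$ (Theorem 1). This is subexponential whenever $n=o(N/\log^3N)$. For BDeu, time $2^{O(n^2\log^2N)}$ suffices (Theorem 2).
2. Maximization needs time $2^{N^{1-o(1)}}$ even for $n=O(\log^2N)$, where both samplers are quasi-polynomial (Theorem 3). Thus no pruning rule achieves Suzuki's goal in the worst case.
3. If the prior gives each edge weight $\kappa$, then $n/\kappa$ replaces $n$ in the first bound, and this dependence is optimal up to a factor $N^{o(1)}$ in the exponent (Theorem 4).

The lower bounds assume the randomized exponential time hypothesis (ETH).

The algorithm rests on a new upper bound on the local score. The bound depends on only about $n/\kappa$ of the candidate parents, yet it is almost exact on average. Two known ideas enter. One is the decomposition of a DAG into layers of sources [13, 18], which we modify using the data. The other is that a random sample nearly spans a set of high strength. This was developed by Karger [11] and Benczúr and Karger [1] for matroids and graphs, and by Quanrud [15] for submodular functions. We prove the exponential-moment form that we need.

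Section 2 fixes the notation. Section 3 constructs the bound and the algorithms. Section 4 proves the lower bounds. Section 5 discusses their meaning and what remains open.

## 2 Preliminaries

Logarithms are to base 2, and $2\le n\le N$.

### 2.1 Bayesian Network Scores

Let $V=\{X_1,\dots,X_N\}$. Each $X\in V$ takes $\alpha_X$ values, where $2\le\alpha_X\le\alpha$ and $\alpha$ is fixed. The data are complete.

A set $S\subseteq V$ divides the $n$ samples into nonempty *cells* according to the values of $S$. Let $c(S)$ be the number of cells. We say that $S$ *determines* $X$ if $X$ is constant on every cell.

Let $x_r$ be the value of $X$ in sample $r$. The local score is

$$Q^n(X|S)=\prod_{\text{cells }D\text{ of }S}q(D),\qquad q(D)=\mathbb E\prod_{r\in D}\theta(x_r),$$

where $\theta$ is Dirichlet with parameters $a(x,y)$, and $y$ is the value of $S$ on $D$. We consider two kinds of prior.

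- A prior is *strongly regular* [17] if $a(x,y)$ depends on neither $S$ nor $y$. We take its values from a fixed finite set of positive rationals. It is *constant* if all its values are equal, as for Jeffreys' prior ($1/2$) and K2 ($1$).
- The *BDeu* prior has $a(x,y)=\delta/(\alpha_X\prod_{Y\in S}\alpha_Y)$ for a fixed rational $\delta>0$.

### 2.2 Learning Bayesian Network Structures

For a DAG $G$ with parent sets $\Pi_X$ and $|G|$ edges, put $Q^n(G)=\prod_XQ^n(X|\Pi_X)$. The prior probability of $G$ is proportional to $\kappa^{|G|}$, where $1/\kappa$ is a positive integer. The uniform prior of [17] is $\kappa=1$. Define

$$Z=\sum_G\kappa^{|G|}Q^n(G),\qquad D_N=\sum_G\kappa^{|G|}.$$

The posterior probability of $G$ is $\kappa^{|G|}Q^n(G)/Z$, and the marginal likelihood is $Z/D_N$. The usual inclusion–exclusion over sources computes $D_N$ in polynomial time:

$$D_0=1,\qquad D_N=\sum_{j=1}^N(-1)^{j+1}\binom Nj(1+\kappa)^{j(N-j)}D_{N-j}.$$

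### 2.3 Branch & Bound Approach

For constant priors and BDeu, the first sample of each cell has probability $1/\alpha_X$. This gives the bound [6, 17]

$$Q^n(X|S)\le\alpha_X^{-c(S)}.\tag{1}$$

For strongly regular priors and $T\supseteq S$, Theorem 3 of [17] states that

$$Q^n(X|T)\le\prod_{\text{cells }D\text{ of }S\cup\{X\}}q(D).\tag{2}$$

### 2.4 The Hardness Assumption

Randomized ETH states that, for some $c>0$, no bounded-error algorithm decides 3-SAT on $v$ variables in time $O(2^{cv})$. By the sparsification lemma [10], the number of clauses may replace $v$.

Let $\mathrm{ind}(H)$ be the independence number of a graph $H$. Dinur's quasi-linear PCP theorem [7], followed by the linear-size reductions of Papadimitriou and Yannakakis [14], gives constants $\Delta\ge1$ and $\gamma>0$ with the following property. A formula with $v$ clauses can be mapped in polynomial time to an integer $\ell$ and a graph $H$ of maximum degree at most $\Delta$ on $m\le v(\log v)^{O(1)}$ vertices. If the formula is satisfiable, then $\mathrm{ind}(H)\ge\ell$. Otherwise $\mathrm{ind}(H)\le\ell-\gamma m$. We use the following consequence.

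**Fact 1** Under randomized ETH, for every $\rho<1$, no bounded-error algorithm running in time $2^{O(m^\rho)}$ estimates $\mathrm{ind}(H)$ within $o(m)$ on all $m$-vertex graphs of maximum degree at most $\Delta$.

## 3 Averaging over Structures

In this section $1/N\le\kappa\le1$, $p=\kappa/(1+\kappa)$, and $0<\varepsilon\le1/2$.

### 3.1 An Entropy Bound

Define

$$h(S)=\sum_{\text{cells }D\text{ of }S}|D|\log\frac n{|D|}.$$

This is $n$ times the empirical entropy of $S$. Hence $h$ is monotone and submodular, and $0\le h\le n\log n$. For $S\subseteq T$, put $d(S,T)=\lfloor h(T)-h(S)\rfloor$.

For strongly regular priors, fix an integer $b\ge2$ such that $\mathbb E\min_x\theta(x)\ge1/b$ for every variable. For BDeu, put $b=\alpha$. In both cases $b$ is a constant.

A pruning bound limits the gain from adding parents. We need to limit the gain from deleting them.

**Lemma 1** Let $S\subseteq T$. Then $c(T)-c(S)\le d(S,T)$, so $d(S,T)=0$ exactly when $S$ and $T$ have the same cells. Under strong regularity,

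$$Q^n(X|S)\le b^{d(S,T)}Q^n(X|T).\tag{3}$$

*Proof.* In each cell of $S$, select a largest cell of $T$. Let $r$ be the number of samples outside the selected cells. The difference $h(T)-h(S)$ is the sum over samples of $\log(|D_S|/|D_T|)$, where $D_S$ and $D_T$ are the cells containing the sample. Every term is nonnegative, and each of the $r$ samples contributes at least 1. Thus $c(T)-c(S)\le r\le d(S,T)$.

Replacing each cell of $S$ by its selected part does not decrease $q$. By Jensen's inequality, $q(D)\ge\mathbb E(\min_x\theta(x))^{|D|}\ge b^{-|D|}$. So the unselected cells together contribute a factor of at least $b^{-r}$ to $Q^n(X|T)$. ∎

Let $\lambda$ be the least positive integer such that

$$b(1+\kappa)^{-\lambda}n\log n\le\zeta:=\frac{\varepsilon p}{8N}.$$

Then $\lambda=O(\kappa^{-1}\log(N/\varepsilon))$.

The function $\varphi(A)=|A|-\lambda h(A)$ is supermodular. Hence, among the subsets of any $E\subseteq V$, it has a unique largest maximizer. We call this the *core* $C(E)$.

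Cores are monotone. Indeed, let $E\subseteq E'$ have cores $C$ and $C'$. Then

$$\varphi(C\cup C')\ge\varphi(C')+\varphi(C)-\varphi(C\cap C')\ge\varphi(C'),$$

so $C\subseteq C'$.

**Lemma 2** Let $C$ be a core, and let $R$ contain each member of $C$ independently with probability $p$. With $d=d(R,C)$,

$$\mathbb E\big[b^d\,\mathbf 1\{d>0\}\big]\le4\zeta.$$

*Proof.* Let the members of $C$ arrive at independent exponential times of rate 1. Let $R_\tau$ be the set that has arrived by time $\tau$, and put $d_\tau=d(R_\tau,C)$. At time $\tau_1=\ln(1+\kappa)$, this set is distributed as $R$.

Let $U$ consist of the members of $C$ not determined by $R_\tau$. Then $h(C\setminus U)=h(R_\tau)$, so $\varphi(C)\ge\varphi(C\setminus U)$ gives $|U|\ge\lambda d_\tau$. By Lemma 1, the arrival of any member of $U$ lowers $d_\tau$ by at least 1.

Put $z(\tau)=1+(b-1)e^{-\lambda(\tau_1-\tau)}$, so that $z'=\lambda(z-1)$. Then

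$$\frac{\mathrm d}{\mathrm d\tau}\mathbb E\,z^{d_\tau}\le\mathbb E\big[d_\tau z^{d_\tau-1}z'-\lambda d_\tau(z^{d_\tau}-z^{d_\tau-1})\big]=0.$$

Therefore $\mathbb E\,b^d\le z(0)^{n\log n}\le e^\zeta\le1+2\zeta$. Finally, $b^d\mathbf 1\{d>0\}\le2(b^d-1)$. ∎

### 3.2 Layers and Pivots

Fix an integer $K_0\ge0$, which is zero until Section 3.5. Call $X$ *fresh* for $E$ if $|E|<K_0$ or if $C(E)$ does not determine $X$.

We remove the vertices of a DAG in layers. A remaining variable is *ready* if all its parents have been removed. Start with $E=\emptyset$ and repeat:

1. If some ready variable is fresh for $E$, remove the one with the smallest index as a layer of its own, and add it to $E$. We call it a *pivot*.
2. Otherwise, remove all ready variables as a *plain* layer.

Accordingly, a *layering* is any ordered partition $(L_1,L_2,\dots)$ of $V$ in which each layer is either a single fresh variable (a pivot) or a nonempty set with no fresh member (a plain layer). Freshness refers to the set of earlier pivots.

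**Lemma 3** Every layering has at most $K:=K_0+n+\lceil\lambda n\log n\rceil$ pivots.

*Proof.* Let $Y_1,Y_2,\dots$ be the pivots. Put $C_j=C(\{Y_1,\dots,Y_j\})$ and $f_j=\varphi(C_j)$. Then $f_0=0$ and $f_j\ge j-\lambda n\log n$. Also,

$$f_j\le\varphi(C_j\setminus\{Y_j\})+1\le f_{j-1}+1.$$

If $f_j>f_{j-1}$, then $Y_j\in C_j$. If moreover $j>K_0$, then $C_{j-1}$ does not determine $Y_j$, so $c(C_j)>c(C_{j-1})$. The cores are nested, so this happens fewer than $n$ times. Hence $f_j\le K_0+n$. ∎

Fix a layering and $X\in L_j$. Let $A_X=L_1\cup\dots\cup L_{j-1}$, and let $E_X$ be the set of pivots in $A_X$. Since cores are monotone,

$$C(E_X)\text{ determines every variable of }A_X\setminus E_X.\tag{4}$$

We say that an earlier layer $L_i$ *passes over* $X$ in either of two cases:

- $L_i$ is plain.
- $L_i$ is a pivot with a larger index than $X$, and $X$ is fresh for the pivots before $L_i$.

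If $L_i$ is the last layer that passes over $X$, put

$$W_X=L_i\cup\dots\cup L_{j-1},\qquad\mathcal F_X=\{S\subseteq A_X:S\cap W_X\ne\emptyset\}.$$

If there is no such layer, put $W_X=\emptyset$ and let $\mathcal F_X$ contain all subsets of $A_X$. The only plain layer that $W_X$ can contain is the last one before $X$.

**Lemma 4** The DAGs that produce a given layering are exactly those with $\Pi_X\in\mathcal F_X$ for all $X$.

*Proof.* Suppose that the first $i-1$ layers have been produced. The next one is $L_i$ exactly when all members of $L_i$ are ready and no variable that $L_i$ passes over is ready.

Thus, for $X\in L_j$, we need $\Pi_X\subseteq A_X$. We also need $\Pi_X$ to meet $L_i\cup\dots\cup L_{j-1}$ whenever $L_i$ passes over $X$. The condition for the last such $i$ implies the others. Any choice of such parent sets is acyclic. ∎

### 3.3 A Bound That Is Tight on Average

Fix a layering and a variable $X$, and write $C=C(E_X)$. For $S\subseteq A_X$, the new bound is

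$$\widehat Q(X|S):=b^{\,d(S\cap C,\,C)}\;Q^n\big(X\,\big|\,(S\cap E_X)\cup C\big).\tag{5}$$

It depends on $S$ only through the pivots in $S$.

**Lemma 5** Under strong regularity, $Q^n(X|S)\le\widehat Q(X|S)$, and

$$\sum_{S\in\mathcal F_X}\kappa^{|S|}\big(\widehat Q(X|S)-Q^n(X|S)\big)\le\frac\varepsilon{2N}\sum_{S\in\mathcal F_X}\kappa^{|S|}\widehat Q(X|S).$$

*Proof.* By (4), the score in (5) equals $Q^n(X|S\cup C)$. Submodularity gives $d(S,S\cup C)\le d(S\cap C,C)$. Hence Lemma 1 gives $Q^n\le\widehat Q$, with equality when $d(S\cap C,C)=0$.

We prove the second inequality separately for each value of $S\setminus C$. Fixing this value fixes $Q^n(X|S\cup C)$. After normalization, the weights $\kappa^{|S|}$ give $R=S\cap C$ the distribution of Lemma 2.

The condition $S\in\mathcal F_X$ is either automatic or says that $R$ meets $W_X$. So its probability is either 0, in which case both sums vanish, or at least $p$. In the latter case, since $b^d\ge1$, the ratio of the two sums is at most

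$$\frac{\mathbb E[b^d\mathbf 1\{d>0\}]}p\le\frac{4\zeta}p=\frac\varepsilon{2N}.\qquad∎$$

The proof uses only (3) and the fact that the score depends on $S$ through its cells.

### 3.4 Strongly Regular Priors

**Theorem 1** Under strong regularity, for every data set, a number $\widehat Z$ with $(1-\varepsilon)\widehat Z\le Z\le\widehat Z$ can be computed deterministically in time

$$2^{O(\kappa^{-1}\,n\log n\,\log N\,\log(N/\varepsilon))}.$$

After this computation with $\varepsilon=1/2$, independent exact samples from the posterior can be drawn in expected time $N^{O(1)}$ each.

*Proof.* Define

$$\widehat Z=\sum_{\text{layerings}}\ \prod_{X\in V}\ \sum_{S\in\mathcal F_X}\kappa^{|S|}\widehat Q(X|S).\tag{6}$$

By Lemma 4, the same expression with $Q^n$ in place of $\widehat Q$ equals $Z$. Lemma 5 and $(1-\varepsilon/N)^N\ge1-\varepsilon$ give the required accuracy. It remains to compute (6) in time $N^{O(K)}$ and to sample.

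*Outlines.* A *run* is a maximal sequence of consecutive plain layers. Divide each run into at most three *slots*: its first layer, its last layer if different, and the union of any layers in between. The *outline* of a layering lists its pivots and slots in order. It records the identity of each pivot, but only the kind and size of each slot.

By Lemma 3, there are $N^{O(K)}$ outlines. We enumerate those in which each pivot is fresh for its predecessors. Cores are found by trying all subsets of the pivots, and comparisons are exact because $2^{h(A)}$ is rational.

A layering with a given outline is specified by two choices:

(a) an assignment of the non-pivots to slots, with the prescribed sizes, such that no variable is fresh for the pivots before its slot;

(b) an ordered partition of each middle slot into layers.

*The weight of an outline.* Put $u=|A_X\setminus E_X|$ and $w=|W_X\setminus E_X|$. Summing over the non-pivot parents turns the inner sum of (6) into

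$$\sum_{U\subseteq E_X}\kappa^{|U|}\widehat Q(X|U)\Big[(1+\kappa)^u-\mathbf 1\{W_X\ne\emptyset,\ U\cap W_X=\emptyset\}(1+\kappa)^{u-w}\Big].\tag{7}$$

If $X$ is a pivot or lies in the first layer of a run, then (7) depends only on the outline, on $X$, and on its place in the outline.

For every other $X$, the set $W_X$ is the preceding plain layer. The bracket then does not depend on $U$, and it depends on the layering only through the layer sizes. Factor out these brackets. Their product, summed over the choices (b), is the same for every choice (a). We compute it in polynomial time by dynamic programming within each run. The state is the number of variables placed and the size of the latest layer, and binomial coefficients count the choices of each middle layer.

What remains is a sum over (a) of a product in which each factor depends on one variable and its slot. Assign the variables one at a time, and take as the state the number placed in each slot so far. This dynamic program has at most $(N+1)^{3K+3}$ states per step. Each factor is a sum of at most $2^K$ terms, and all weights are rationals with $N^{O(1)}$ bits. The total time is $N^{O(K)}$, as claimed.

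*Sampling.* Store the cores and all tables, with cumulative sums. Draw an outline in proportion to its weight, and trace the dynamic programs backwards to draw a layering.

For each $X$, draw $U$ in proportion to its term in (7). Then include each variable of $A_X\setminus E_X$ independently with probability $p$, conditioned on the resulting parent set lying in $\mathcal F_X$. With binary search in the tables, all this takes expected polynomial time.

Each DAG $G$ is produced with probability $\kappa^{|G|}\prod_X\widehat Q(X|\Pi_X)/\widehat Z$. Accept it with probability $\prod_XQ^n(X|\Pi_X)/\widehat Q(X|\Pi_X)$, and repeat otherwise. An accepted DAG has exactly the posterior distribution, and the acceptance probability is $Z/\widehat Z\ge1/2$. ∎

The samples estimate the posterior probability of any efficiently testable feature, such as an edge, a directed path or a d-separation, to inverse-polynomial additive error in polynomial further time.

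### 3.5 The BDeu Prior

BDeu depends on the number of possible parent configurations as well as on the cells, so it needs one more step.

**Theorem 2** For BDeu and $\kappa=1$, the conclusions of Theorem 1 hold with time $2^{O(n^2\log N\log(N/\varepsilon))}$.

*Proof.* Put $Q_0(X|S)=\alpha_X^{-c(S)}$ if $S$ determines $X$, and $Q_0(X|S)=0$ otherwise. This function depends on $S$ only through its cells, and by Lemma 1 it satisfies (3) with $b=\alpha$. Hence Lemma 5 holds for $Q_0$ and the corresponding bound $\widehat Q_0$.

Write $q(D)$ as a product of predictive probabilities. The first sample has probability $1/\alpha_X$. After $j\ge1$ equal samples, the next one differs with probability at most $\sum_xa(x,y)\le\delta2^{-|S|}$. Consequently,

$$|Q^n(X|S)-Q_0(X|S)|\le n\delta2^{-|S|}.\tag{8}$$

Choose $K_0=O(n+\log(N/\varepsilon))$ so that

$$2n\delta(3/4)^{K_0}\le\frac\varepsilon{2N}(2\alpha)^{-n}.$$

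We define $\widehat Q$ in three cases.

1. If $|E_X|<K_0$, put $\widehat Q=Q^n$. Here $A_X=E_X$.
2. If $|E_X|\ge K_0$ and $E_X$ determines $X$, put $\widehat Q(X|S)=\widehat Q_0(X|S)+n\delta2^{-|S\cap E_X|}$.
3. Otherwise, put $\widehat Q=Q^n$. Here $X$ is a pivot that increases the number of cells of the pivot set, so there are fewer than $n$ such variables.

In case 2, (8) gives

$$0\le\widehat Q-Q^n\le\widehat Q_0-Q_0+2n\delta2^{-|S\cap E_X|}.$$

The last term, summed over $S\subseteq A_X$, is at most $2^{|A_X|}\cdot2n\delta(3/4)^{K_0}$.

On the other hand, some set of fewer than $n$ variables of $A_X$ has the same cells as $A_X$. Add one member of $W_X$ if that set is nonempty. Every superset within $A_X$ lies in $\mathcal F_X$ and determines $X$, so $\sum_{\mathcal F_X}\widehat Q\ge2^{|A_X|}(2\alpha)^{-n}$. Lemma 5 therefore holds in all three cases with $\varepsilon/N$ in place of $\varepsilon/(2N)$, which suffices.

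Cases 1 and 2 are summed as in Theorem 1. For each $X$ in case 3, with parent set $S$, we add the following to the outline:

- the set $S\cap E_X$;
- the number of non-pivots in $S$ of each alphabet size, and the number of non-pivots in $S\cap W_X$;
- the set $B$ obtained by scanning $S$ in index order and keeping each variable not determined by those already kept.

The set $B$ has fewer than $n$ members and the same cells as $S$. Thus the record determines $Q^n(X|S)$ and whether $S\in\mathcal F_X$. There are $2^KN^{O(n)}$ possible records.

For a set $B$ that can arise in this way, the scan of $S$ yields $B$ exactly when $B\subseteq S$ and every $Y\in S\setminus B$ is determined by the members of $B$ of smaller index. This is a separate condition on each $Y$.

In the assignment program, each non-pivot now chooses, together with its slot, its children among the later variables of case 3. It has at most $2^n$ such choices, and its slot determines whether it lies in each $W_X$. The recorded numbers are enforced by $O(n)$ additional counters. Tracing back also yields the parent sets of case 3.

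The total time is $2^{O(nK)}N^{O(n^2+K)}$ with $K=O(n\log n\log(N/\varepsilon))$, which is within the stated bound. ∎

## 4 Lower Bounds

In this section all variables are binary, and the parameter prior is constant or BDeu.

### 4.1 An Ordering Problem

For a hypergraph $\mathcal H$, let $\mathrm{val}(\mathcal H)$ be the maximum, over orderings of its vertices, of the number of vertices that come last in at least one hyperedge.

Let $H$ be a graph as in Fact 1, and put $k=2\Delta+1$. The vertices of $\mathcal H$ are two twins $v,v'$ for each vertex $v$ of $H$, and auxiliary vertices $z_1,\dots,z_{2km}$. Their number is $M=2(k+1)m$. The hyperedges are:

- the *pair* $\{v,v'\}$, for each $v$;
- the *gate* of $v$, consisting of $v$ and both twins of each neighbor of $v$;
- every set of $k$ consecutive auxiliary vertices.

Fill each pair and gate up to size $k$ with auxiliary vertices, using none twice for this purpose. Every vertex then lies in at most $k+1$ hyperedges. So we can greedily color the hyperedges with $k^2+1$ colors such that those of one color are disjoint.

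**Lemma 6** $\ \mathrm{ind}(H)-k<\mathrm{val}(\mathcal H)-(2k+1)m\le\mathrm{ind}(H)$.

*Proof.* Let $I$ be a maximum independent set. List the auxiliary vertices in order, then the twins outside $I$, then the twins in $I$, always with $v$ before $v'$. All but $k-1$ auxiliary vertices count, as do every $v'$ and every $v\in I$.

Conversely, consider any ordering. The gate of $v$ is the only hyperedge that contains exactly one of $v,v'$. So both twins can count only if $v$ is last in its gate, and hence follows all its neighbors. Such vertices form an independent set. ∎

### 4.2 The Data

Put $t=\lfloor\log n/(k+\frac12)\rfloor$. Replace each vertex of $\mathcal H$ by a *bundle* of $t$ variables, giving $N_0=tM$ variables. Identify each hyperedge with its $kt$ variables.

Draw $n$ independent samples as follows. Choose a color uniformly. Then choose all values uniformly, subject to even parity on every hyperedge of that color. The value of $t$ makes $n$ samples enough to estimate a table on $k$ bundles, but too few for a table on $k+1$ bundles.

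We say that $S$ *completes* $X$ if $X\in e\subseteq S\cup\{X\}$ for some hyperedge $e$. With $H_2$ the binary entropy function, put

$$\sigma=\frac1{k^2+1},\qquad\eta=1-H_2\Big(\frac{1+\sigma}2\Big)>0,\qquad\xi=\frac1{\log^2n}.$$

**Lemma 7** Suppose that $n\ge\log^2N_0$. With probability $1-o(1)$ as $n\to\infty$, the following hold simultaneously.

(i) For all $X$ and all $S\not\ni X$,
$$\log Q^n(X|S)\le-n+\eta n\,\mathbf 1\{S\text{ completes }X\}+\xi n.$$

(ii) For all $X$ and all hyperedges $e\ni X$,
$$\log Q^n(X|\emptyset)\ge-n-\xi n,\qquad\log Q^n(X|e\setminus\{X\})\ge-n+\eta n-\xi n.$$

*Proof.* Put $s=(k+1)t-2$. Then

$$2^{kt}\le n^{1-1/(2k+1)},\qquad2^s\ge2^{-k-3}\,n^{1+1/(2k+1)}.$$

There are $2^{O(\sqrt n\log n)}$ pairs $(X,S)$ with $|S|\le s$.

A set $T$ of at most $s+1$ variables contains at most $k$ whole bundles, and hence at most one hyperedge. For a given color the parity constraints are disjoint, so only those contained in $T$ affect its distribution. Thus $T$ is uniform if it contains no hyperedge. If it contains $e$, its distribution is $2^{-|T|}(1+\sigma\chi_e)$, where $\chi_e=\pm1$ according as the parity on $e$ is even or odd.

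*Small parent sets.* Let $|S|\le s$, and let $P(X|S)$ be the product over the samples of the true conditional probabilities. If $S$ does not complete $X$, then $P(X|S)=2^{-n}$.

Otherwise $P(X|S)$ is the product of $(1+\sigma\chi_e)/2$ over the samples. Its logarithm is a sum of $n$ independent bounded terms of mean $-1+\eta$. By Hoeffding's inequality, it lies within $\xi n/2$ of its mean for all $e$, except with probability $O(M)e^{-\Omega(\xi^2n)}=o(1)$.

For fixed columns $S$, the score $Q^n(X|S)$ is a probability distribution on the column $X$. Hence $\mathbb E[Q^n(X|S)/P(X|S)]=1$. By Markov's inequality, the ratio exceeds $2^{\xi n/2}$ with probability at most $2^{-\xi n/2}$. A union bound proves (i) for $|S|\le s$.

*Large parent sets.* Fix a set of exactly $s$ variables. Given the earlier samples, the next sample repeats one of their configurations with probability at most $n2^{1-s}=O(n^{-1/(2k+1)})$. For large $n$, the probability of at least $j=\lceil\xi n\rceil$ repetitions is therefore at most

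$$\binom nj(n2^{1-s})^j\le(e\,n2^{1-s}/\xi)^j\le2^{-\xi n}.$$

By a union bound, every set of $s$ variables has at least $(1-\xi)n$ cells. So does every larger set, and (1) proves (i) for $|S|>s$.

*Lower estimates.* In each cell occurring in (ii), the true parameter lies in $[1/4,3/4]$. Within distance $1/n$ of it, the likelihood is at least $(1-4/n)^n=\Omega(1)$ times the true likelihood. The prior is $\mathrm{Beta}(a,a)$ with $\Omega(1/n)\le a\le O(1)$, so it gives this interval mass $\Omega(n^{-2})$. Hence

$$\log Q^n(X|S)\ge\log P(X|S)-O(2^{kt}\log n).$$

The last term is $o(\xi n)$, which proves (ii). ∎

Let $F=\max_G\log Q^n(G)$, over DAGs on these $N_0$ variables.

**Lemma 8** If (i) and (ii) hold, then

$$F=-nN_0+\eta n\,\mathrm{val}(\mathcal H)\pm o(nM).$$

Moreover, some DAG $G^*$ with at most $kN_0$ edges has $\log Q^n(G^*)\ge F-o(nM)$.

*Proof.* Take a topological order of any DAG, and order the bundles by their last variables. If $\Pi_X$ completes $X$, then $X$ is last in its bundle, and that bundle is last in a hyperedge. So at most $\mathrm{val}(\mathcal H)$ variables are completed, and (i) gives the upper estimate.

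Conversely, arrange the bundles in an optimal order. For each bundle that is last in some hyperedge, choose one such $e$ and give the bundle's last variable $X$ the parents $e\setminus\{X\}$. Give all other variables no parents. This defines $G^*$, and (ii) gives the lower estimate.

Both errors are at most $\xi nN_0=\xi ntM=o(nM)$. ∎

By Lemmas 6 and 8, an estimate of $F$ within $o(nM)$ gives an estimate of $\mathrm{ind}(H)$ within $o(m)$.

### 4.3 Maximizing the Posterior Probability

**Theorem 3** Assume randomized ETH, and let the parameter prior be constant or BDeu. Fix $\rho<1$ and a rational $\mu\ge0$, and put $\kappa=1/\lceil N^\mu\rceil$. No bounded-error algorithm finds a DAG of maximum posterior probability in time $2^{O(N^\rho)}$, even for binary data with $n\le5\log^2N$.

*Proof.* Take $n=\lceil4\log^2M\rceil$ and $N=N_0$. For large $m$, we have $\log^2N\le n\le5\log^2N$ and $N=O(m\log\log m)$. A maximizer $G$ has posterior probability at least that of $G^*$, so

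$$F\ge\log Q^n(G)\ge\log Q^n(G^*)-kN_0\log(1/\kappa)=F-o(nM).$$

Computing $\log Q^n(G)$ would therefore contradict Fact 1. ∎

### 4.4 The Optimal Exponent for Averaging

**Theorem 4** Let the parameter prior be constant. Fix rationals $0<\beta\le1$ and $\mu\ge0$, and put

$$n=\lceil N^\beta\rceil,\qquad\kappa=1/\lceil N^\mu\rceil,\qquad\rho^*=\min\{1,\beta+\mu\}.$$

Consider two tasks: approximating $Z$ within a factor of 2, and drawing a DAG from a distribution within total variation distance $1/4$ of the posterior. Both can be done in time $\exp(N^{\rho^*+o(1)})$. Under randomized ETH, neither can be done in time $2^{O(N^\rho)}$ for any $\rho<\rho^*$.

*Proof.* If $\beta+\mu<1$, the upper bound follows from Theorem 1. Otherwise we use the $2^{O(N)}$-time algorithms of [19, 18].

For the lower bound, choose a positive rational $\rho'$ with $\rho<\rho'<\rho^*$, and put $N=\lceil M^{1/\rho'}\rceil$. For large $m$, we have $N_0\le N$ and $n\ge\log^2N_0$. Add $N-N_0$ all-zero columns to the data of Section 4.2.

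As parents, the added variables change no score. As children, by (2), they score at most their score $q_0$ with no parents. Hence every DAG satisfies

$$\log Q^n(G)\le F':=F+(N-N_0)\log q_0.$$

Consider the DAGs that induce $G^*$ on the original variables and have no edge from an original variable to an added one. Each has $\log Q^n(G)\ge F'-o(nM)$. Removing a sink shows that $D_j\le j(1+\kappa)^{j-1}D_{j-1}$. So their total prior probability is

$$\kappa^{|G^*|}(1+\kappa)^{N_0(N-N_0)}\frac{D_{N-N_0}}{D_N}\ \ge\ \kappa^{kN_0}N^{-N_0}(1+\kappa)^{-N_0^2/2}.$$

The negative logarithm of the right side is

$$O(N_0\log N+\kappa N_0^2)=O\big(M(1+N^{\rho'-\mu})\log^2N\big)=o(nM),$$

because $\beta>0$ and $\rho'-\mu<\beta$. Therefore

$$F'-o(nM)\le\log(Z/D_N)\le F'.$$

Both $D_N$ and $q_0$ are computable in polynomial time. Thus a factor-2 approximation of $Z$ gives $F$ within $o(nM)$.

For sampling, the DAGs with $Q^n(G)<Z/(100D_N)$ have total posterior probability less than $1/100$. So with probability at least $0.74$, the sampler returns a DAG with $\log Q^n(G)=F'-o(nM)$, which again gives $F$ within $o(nM)$.

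In both cases the running time is $2^{O(m^{\rho/\rho'})}$ plus a polynomial, contradicting Fact 1. ∎

## 5 Concluding Remarks

In the worst case, polylogarithmically many samples already make maximization essentially as hard as the general problem. For averaging under a strongly regular prior, however, a small sample reduces the effective number of variables from $N$ to about $n/\kappa$, and this reduction is optimal for constant priors.

The algorithm also describes the posterior. The distribution sampled before the rejection step of Theorem 1 is within total variation distance $1-Z/\widehat Z\le\varepsilon$ of the posterior. Under it, given the layering, the edges into $X$ from $A_X\setminus(E_X\cup W_X)$ are independent coin flips of probability $p$. Thus, when $n/\kappa$ is much smaller than $N$, the data influence the layering and the edges leaving about $n/\kappa$ variables, and leave the remaining edges to the prior. This is the source of the speedup, and it is a reason for caution in using the uniform prior when $n\ll N$. Theorem 4 gives the computational price of a sparser prior.

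Our bounds are asymptotic. We have not implemented the algorithms, and we do not claim that they are practical at $n=100$. Two questions remain open: whether the exponent for BDeu can be lowered from about $n^2$ to about $n$, and whether a simple Markov chain attains the running time of Theorem 1.
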